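# Identifying Curves and Surfaces Under Gaussian Noise of Unknown, Generically Varying Covariance

Claude

*Autonomous unpublished manuscript*

When data are scattered about a smooth curve, their principal curve is in general not the curve that generated them, and the discrepancy depends on the noise. This article asks whether the generating curve is determined at all when the noise is Gaussian and its covariance matrix is an unknown function of position. The latent variable is assumed to have compact support, and the mean and covariance functions to be twice continuously differentiable. Three identifiability theorems are proved. First, in three or more dimensions, a regular curve model with a generic covariance function is distinguished from every other regular curve model. Second, models of latent dimension at most $k$, with arbitrary latent distributions, are identifiable within the class in which all differences and directional derivatives of the covariance have rank exceeding $4(k+1)(2k+1)$. This class is open and dense when the data have at least $8k^2+13k+5$ coordinates. Third, if covariances are diagonal and latent variables have densities, $k+2$ coordinates suffice for a generic model to be distinguished from all others of the same dimension. Examples show that some condition on the covariance is necessary. Constant covariances are not covered, and no rates of estimation are obtained.

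KEY WORDS: Continuous mixture; Errors in variables; Heteroscedasticity; Identifiability; Principal curve; Variational autoencoder.

## 1. INTRODUCTION

Suppose that a cloud of points in $p$ dimensions follows a curved path, and that it is thin in some places and thick in others. We would like to say how much of its shape belongs to the path and how much to the scatter.

Hastie and Stuetzle (1989) proposed the principal curve as a summary of such a cloud and as an estimate of the systematic part of the model $X=f(\lambda)+e$. They found that it is biased in the second role. For a circle of radius $\rho$ and spherical Gaussian noise of variance $\sigma^2$, the principal curve has radius near $\rho+\sigma^2/(2\rho)$. They saw little practical hope of a correction, because the curvature and the noise variance are unknown and usually vary along the curve.

That remark raises a question that comes before any choice of estimator. If the noise may change its size and orientation along the curve, does the distribution of the data determine the curve? We study the model

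$$X\mid\lambda\ \sim\ N\big(f(\lambda),\Sigma(\lambda)\big),\tag{1}$$

in which $f$, $\Sigma$, and the distribution of $\lambda$ are all unknown. It appears in several places:

1. With scalar $\lambda$ and diagonal $\Sigma$, it is the Gaussian form of the principal curve of Tibshirani (1992).
2. It is a nonlinear errors-in-variables model whose errors are correlated and depend on the true values.
3. With $\lambda$ of dimension $k$, it is the form of model fitted by a variational autoencoder that learns its output variances (Kingma and Welling 2014).

Because the noise depends on $\lambda$, Model (1) is not a convolution, and there is no characteristic function of the noise by which to divide. It is also not always identifiable. We show that it is identifiable when $\lambda$ has compact support, the functions are $C^2$, and the covariance varies in enough directions. The conditions involve $\Sigma$ alone, and they hold generically if $p$ is large enough relative to $k$.

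Section 3 treats curves in $p\ge3$ dimensions. Section 4 treats surfaces, first with unrestricted covariances and then with diagonal ones. Section 5 shows that the conditions are generic, and Section 6 gives examples of nonuniqueness. Earlier work is discussed in Section 7, and the three theorems are proved in the Appendix.

## 2. THE GENERATING MODEL

*Definition 1.* A *model of dimension $k$* consists of a smooth $k$-dimensional manifold $N$, a random point $\lambda$ of $N$ whose distribution has compact support $\Lambda$, and $C^2$ maps $f$ and $\Sigma$ from $N$ into $\mathbf R^p$ and the symmetric $p\times p$ matrices. We require that $\Sigma$ be positive semidefinite on $\Lambda$. The observation $X$ is generated by (1).

The set $\Lambda$ may be an interval, a cube, a closed manifold, or any other compact set. The parameterization is arbitrary, so the most that can be recovered is the following object.

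*Definition 2.* The *mixing measure* of a model is the distribution $\nu$ of the pair $(f(\lambda),\Sigma(\lambda))$.

The mixing measure determines the generating curve or surface $f(\Lambda)$, the distribution of the signal on it, and the joint distribution of signal and noise. In particular, it determines the best reconstruction $E(f(\lambda)\mid X)$.

We write $z=(y,S)$ for a pair consisting of a mean and a covariance. The moment generating function of $X$ is

$$E\,e^{\xi^TX}=\int\exp\big(\xi^Ty+\tfrac12\xi^TS\xi\big)\,d\nu(z).\tag{2}$$

Thus we know the Laplace transform of $\nu$ only on a $p$-dimensional surface in a space of dimension $p(p+3)/2$.

## 3. IDENTIFIABILITY OF CURVES

*Definition 3.* A *regular curve model* is a model of dimension 1 in which $\Lambda$ is a closed interval or a circle, $\lambda$ has a density on $\Lambda$ bounded away from $0$ and $\infty$, and the map $(f,\Sigma)$ is one-to-one with nonzero derivative on $\Lambda$.

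A dot denotes differentiation with respect to $\lambda$.

**Theorem 1.** Let $p\ge3$, and consider a regular curve model such that, on $\Lambda$,

(i) $\Sigma$ is one-to-one, $\dot\Sigma$ never vanishes, and $\operatorname{rank}\dot\Sigma\ge3$ almost everywhere;

(ii) for every symmetric matrix $M$, $\operatorname{rank}(\Sigma(\lambda)-M)\ge3$ for almost every $\lambda$.

Then every regular curve model that gives $X$ the same distribution has the same mixing measure.

The competing model need not satisfy (i) or (ii). A simple case of the conditions is $\Sigma(\lambda)=s(\lambda)\Sigma_0$, with $\Sigma_0$ positive definite and $\dot s\neq0$.

The proof removes the part common to two mixing measures and looks at the remaining points of largest variance in a typical direction. If such a point is stationary for that variance, the tails of $X$ tell the two models apart. Otherwise, a maximum principle for the heat equation shows that the models agree for some distance beyond it.

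## 4. EXTENSION TO SURFACES

### 4.1 Unrestricted Covariances

The argument for curves uses the ordering of their points, which surfaces lack. A different argument works in every dimension and needs no assumption on the latent distribution.

*Definition 4.* A model has *variation rank at least $q$* if $\Sigma(\lambda)-\Sigma(\lambda')$ has rank at least $q$ for all distinct $\lambda,\lambda'\in\Lambda$, and the derivative $\partial_v\Sigma(\lambda)$ has rank at least $q$ for every $\lambda\in\Lambda$ and every tangent vector $v\ne0$.

**Theorem 2.** Let $k\ge1$ and $q(k)=4(k+1)(2k+1)+1$. Suppose that two models each have dimension at most $k$ and variation rank at least $q(k)$. If they give $X$ the same distribution, then they have the same mixing measure.

The two models may have different dimensions and topologies. Their latent distributions may be singular, and their mean surfaces may intersect themselves. The noise may be arbitrarily large compared with the signal.

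The proof averages the exponentials in (2) over complex values of $\xi$ to form a narrow peak at a chosen point $(y_0,S_0)$. This is possible if, on a few linear combinations of the coordinates, every relevant difference $S-S_0$ is nearly diagonal. The rank condition arranges this near $S_0$. Giving a large weight to one direction of extreme variance arranges it far from $S_0$.

The freedom in the latent distribution also admits some non-Gaussian noise.

**Corollary.** Let $X=f(\lambda)+\sqrt V\,\Sigma(\lambda)^{1/2}G$, where $\lambda$, $f$, and $\Sigma$ form a model of dimension at most $k$. Let $G$ be standard normal and independent of $(\lambda,V)$. Let $V$ lie in a compact subset of $(0,\infty)$, with an arbitrary conditional distribution given $\lambda$. Among such models in which $(\lambda,v)\mapsto v\Sigma(\lambda)$ has variation rank at least $q(k+1)$, the distribution of $X$ determines that of $(f(\lambda),V\Sigma(\lambda))$.

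*Proof.* Apply Theorem 2 with latent variable $(\lambda,V)$. ∎

### 4.2 Diagonal Covariances

In practice one often takes $\Sigma=\operatorname{diag}(s)$, with $s=(s_1,\ldots,s_p)$. Far fewer coordinates are then needed.

**Theorem 3.** Consider two models of dimension $k$ with diagonal covariances, whose latent variables have densities. Assume one of the following:

(a) In the first model, for almost every $\lambda$, the $p\times k$ Jacobian of $s$ has rank $k$ after the deletion of any two rows.

(b) In the first model, for almost every $\lambda$, this Jacobian has rank $k$ after the deletion of any one row. In each model, $s$ is one-to-one outside a null subset of $N$.

If the models give $X$ the same distribution, then they have the same mixing measure.

Condition (a) requires $p\ge k+2$ and puts no further restriction on the second model. Condition (b) allows $p=k+1$, and so includes curves in the plane.

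## 5. SCOPE OF THE CONDITIONS

Call a condition *generic* if there is a finite-dimensional space of smooth perturbations such that, starting from any $\Sigma$, almost every perturbation satisfies it. A generic condition holds on a $C^2$-dense set of positive definite covariance functions.

**Proposition 1.** The conditions of Theorem 1 are generic if $p\ge3$. The rank condition of Theorem 2 is generic and $C^1$-open if $p\ge8k^2+13k+5$. Among diagonal covariances, condition (a) of Theorem 3 is generic if $p\ge k+2$, and condition (b) is generic if $p\ge k+1$.

*Proof.* Put $D=p(p+1)/2$. Embed $N$ in a Euclidean space, and perturb each free entry of $\Sigma$ by a polynomial of degree at most $D$. Such polynomials take arbitrary values at $D+1$ distinct points, and an arbitrary gradient at one point. By counting dimensions, almost every perturbation makes all of the differences and derivatives in Definition 4 avoid any given finite union of manifolds of codimension greater than $2k$.

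If $p\ge q(k)+k$, the matrices of rank below $q(k)$ have codimension at least $(k+1)(k+2)/2>2k$. This proves the claim for Theorem 2. Openness follows because the normalized differences and derivatives form a compact set. The same count gives the first two parts of (i). The remaining conditions on derivatives hold at any fixed $\lambda$ for almost every perturbation, and Fubini's theorem applies. So does the condition $s(\lambda')\neq s(\lambda)$ for all $\lambda'\ne\lambda$, when $k<p$.

For (ii), the $(D+1)$-tuples of the form $(M+R_0,\ldots,M+R_D)$ with $\operatorname{rank}R_i\le2$ fill a set of dimension at most $D+(D+1)(D-1)<(D+1)D$. Hence, for almost every perturbation, almost no tuple $(\Sigma(\lambda_0),\ldots,\Sigma(\lambda_D))$ has this form. A failure of (ii) would produce a set of such tuples of positive measure. ∎

Identifiability means that model bias can be avoided. Take a weakly compact class of mixing measures, carried by a common compact set, to every pair of which one of the theorems applies. The map from $\nu$ to the distribution of $X$ is continuous and one-to-one on this class, so its inverse is continuous. Suppose that the class contains the true $\nu$. Minimizing the bounded Lipschitz distance to the empirical distribution then estimates $\nu$ consistently.

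## 6. EXAMPLES

The following two examples show how identifiability can fail.

### 6.1 Exchanging Noise for Signal

Let $S$ be positive definite, $u$ a unit vector, $W$ a Brownian motion, and $\varepsilon$ small. Draw $s_0$ uniformly from $[-\varepsilon/2,\varepsilon/2]$. Let $\tau$ be the time at which $(W_t,s_0-t)$ leaves the disc of radius $\varepsilon$ about the origin. Up to time $\tau$, the process

$$\exp\big\{\xi^T(y+W_tu)+\tfrac12\xi^T(S+(s_0-t)uu^T)\xi\big\}$$

is a bounded martingale. By optional stopping and (2), the mixture of $N(y,S+s_0uu^T)$ over a segment equals the mixture of $N(y+W_\tau u,\,S+(s_0-\tau)uu^T)$ over an arc of a circle. The first model has a constant signal and the second does not. In both, the covariance varies with rank 1.

Taking $p=1$ and forming products gives diagonal examples with $k=p$, in which the first model has a nonsingular Jacobian of variances.

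### 6.2 Exchanging Orientation for Size

Let $k$ be 1, 2, 4, or 8, and let $p=2k$. Regard $\xi\in\mathbf R^p$ as a pair $(\xi_1,\xi_2)$ of real numbers, complex numbers, quaternions, or octonions. The Hopf map $h(\xi)=(|\xi_1|^2-|\xi_2|^2,\,2\xi_1\bar\xi_2)\in\mathbf R^{k+1}$ satisfies $|h(\xi)|=|\xi|^2$. Define the symmetric matrix $P_v$ by $\xi^TP_v\xi=v^Th(\xi)$. It is linear in $v$, and $P_v^2=|v|^2I$.

If $v$ is uniform on the unit sphere of $\mathbf R^{k+1}$, then $\xi^TP_v\xi$ is distributed as $v_1|\xi|^2$. Hence the mixtures of $N(0,I+\frac12P_v)$ and of $N(0,(1+\frac12v_1)I)$ coincide. Both models have variation rank $2k$. For these $k$, the threshold in Theorem 2 cannot be lowered below $2k+1$.

## 7. DISCUSSION

Mixtures over the full normal family are not identifiable (Teicher 1960), whereas finite mixtures are (Teicher 1963; Yakowitz and Spragins 1968). Mixtures along curves and surfaces lie between these cases.

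Bruni and Koch (1985) studied mixtures over compact, continuously differentiable families of normal laws, including multivariate ones, and stated uniqueness theorems for them. Their results are not used here, and Section 6 shows that compactness, smoothness, and a one-to-one parameterization do not suffice by themselves. The closest recent work is that of Nguyen and Nguyen (2026). For the univariate location-scale family they give criteria for a curve to carry identifiable mixtures, and they represent a compactly supported mixture by one on an enclosing boundary curve. The example of Section 6.1 is of that kind.

Work on recovering a manifold usually takes additive noise to be independent of the signal. Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012) assume a known Gaussian distribution for it. Gassiat, Le Corff, and Lehéricy (2022) and Capitao-Miniconi, Gassiat, and Lehéricy (2023) allow an unknown distribution with independent blocks of coordinates. The identifiability theorems for deep generative models of Khemakhem, Kingma, Monti, and Hyvärinen (2020) and Kivva, Rajendran, Ravikumar, and Aragam (2022) also use independent additive noise. They address the further problem of identifying the latent coordinates, which is not considered here. Chakraborty and Nguyen (2026) allow the noise to differ among finitely many affine pieces.

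Several devices in the proofs are borrowed. Starting from the component of extreme variance goes back to Teicher (1963). Averaging over square roots of a frequency is the Fourier form of the series solutions of the heat equation of Tychonoff (1935). Gaussian peaks that tolerate a small complex perturbation are used in the approximation theorem of Baouendi and Treves (1981).

This article adds two things:

- It shows that, generically and in the stated dimensions, an unknown covariance function can be separated from the curve or surface. No replicates, auxiliary variables, or small-noise limit are needed.
- It gives a way to localize a multivariate Gaussian mixture at one of its components when neither the family nor the mixing measure is analytic.

Some natural cases remain outside the theorems. These include constant covariances compared with varying ones, the tangent-oriented covariances of Chang and Ghosh (2001), unrestricted covariances for curves in the plane, and latent variables with unbounded support. Theorem 2 restricts both models, and we do not know whether its threshold can be made linear in $k$.

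## APPENDIX: PROOFS OF THEOREMS

We use Alexandrov's theorem on the second derivatives of convex functions and the Besicovitch differentiation theorem (Evans and Gariepy 1992). The letters $c$ and $C$ denote positive constants that may change from line to line.

Suppose that $\nu_1$ and $\nu_2$ give $X$ the same distribution, and put $\nu=\nu_1-\nu_2$. By (2) and analytic continuation, for every $(y_0,S_0)$,

$$\int\exp\big\{\xi^T(y-y_0)+\tfrac12\xi^T(S-S_0)\xi\big\}\,d\nu=0,\qquad\xi\in\mathbf C^p.\tag{A.1}$$

A *test function* is an average of these integrands over a random $\xi$ for which Fubini's theorem applies. Its integral with respect to $\nu$ is 0.

For Theorems 1 and 2 we assume that $\nu\neq0$ and seek a contradiction. Write $\nu=\nu_+-\nu_-$, where $\nu_+\le\nu_1$ and $\nu_-\le\nu_2$ are mutually singular. Both are nonzero, since they have the same mass. Let $K_1,K_2,K_+,K_-$ be the supports of the four measures.

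For $\theta\in\mathbf R^p$ put $a=\theta^Ty$ and $b=\theta^TS\theta$. Taking $\xi=r\theta$ and comparing rates of growth as $r\to\infty$ gives

$$H(\theta):=\max_{K_+}b=\max_{K_-}b.\tag{A.2}$$

Call a point attaining either maximum a *top*. The function $H$ is convex. Wherever it is differentiable, every top satisfies $2S\theta=\nabla H(\theta)$.

We repeatedly use the following *counting rule*. Let $r$ linearly independent vectors in $\mathbf R^p$ depend in a $C^1$ way on $d$ parameters. The union over the parameters of their orthogonal complements has Hausdorff dimension at most $d+p-r$. If $d=r$ and the parameters range over a null set, the union is null. Both statements hold because, locally, the union is a $C^1$ image of the product of the parameter set with $\mathbf R^{p-r}$.

### Curves

Here $\Sigma$ refers to the first model. Say that $\theta$ *ties* two distinct points $z$ and $z'$ if either $S\ne S'$ and $(S-S')\theta=0$, or $S=S'$ and $\theta^T(y-y')=0$. A point of $K_i$ is *critical* if the derivative of $b$ along $K_i$ vanishes there.

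*Lemma 1.1.* Let $Z$ be a null set of parameter values, and let $E\subset K_1$ be countable. For almost every $\theta$:

(a) $H$ is differentiable at $\theta$.

(b) At every critical point of $K_1$, we have $\lambda\notin Z$, $\dot\Sigma\theta\ne0$, and $\theta^T\ddot\Sigma\theta\ne0$.

(c) No critical point of $K_1$ is tied to another point of $K_1\cup K_2$.

(d) No point of $E$ is tied to another point of $K_1$ or to an endpoint of $K_2$.

*Proof.* Part (a) follows from convexity. Enlarge $Z$ to contain the points where $\operatorname{rank}\dot\Sigma<3$. By the counting rule, the union of the kernels of the matrices $\dot\Sigma(\lambda)$ is null. The set

$$\{(\lambda,\theta):\theta^T\dot\Sigma\theta=0,\ \dot\Sigma\theta\ne0\}$$

is a $C^1$ manifold of dimension $p$, and its projection to $\lambda$ is a submersion. The part above $Z$ is therefore null, and so is its projection to $\theta$. Sard's theorem for the latter projection completes (b).

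For (c), consider pairs $(\lambda,\lambda')$, with $\lambda'$ a parameter of either model. Pairs whose covariances differ by a matrix of rank at least 3 produce ties on a set of dimension at most $p-1$. By (ii) and Fubini's theorem, the remaining pairs form a null set in the plane. For such a pair, a tie at a critical point implies

$$\theta^T\dot\Sigma(\lambda)\theta=0,\qquad u^T\theta=0,$$

where $u(\lambda,\lambda')\ne0$ is a row of the difference of the covariances, or else the difference of the means.

Where $u$ and $\dot\Sigma\theta$ are independent, these equations define a $p$-dimensional manifold of triples $(\lambda,\lambda',\theta)$ whose projection to $(\lambda,\lambda')$ is a submersion. We conclude as in (b). Where they are dependent, the relation $\dot\Sigma\theta\in\mathbf Ru$ imposes at least two linear conditions on $\theta$, because $\lambda\notin Z$. The counting rule then applies.

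Part (d) follows from (ii), the injectivity of $\Sigma$, and the counting rule. ∎

*Lemma 1.2.* Let $\pi$ be a compactly supported signed measure on the $(a,b)$ plane, with $\int e^{\zeta a+\zeta^2b/2}d\pi=0$ for all $\zeta\in\mathbf C$. Suppose that on $\{b>t_0\}$ it is carried by two Lipschitz graphs $a=\alpha_\pm(b)$, with bounded densities with respect to $b$. Then $\pi=0$ on $\{b>t_0\}$.

*Proof.* For $t>t_0$ define

$$U(x,t)=\int_{b>t}\phi_{b-t}(x-a)\,d\pi,$$

where $\phi_v$ is the $N(0,v)$ density. Since the densities are bounded, $U$ is continuous. It is analytic in $x$ for $x\ne\alpha_\pm(t)$, and $U_t+\frac12U_{xx}=-\pi$ in the sense of distributions. Its Laplace transform in $x$ is

$$\int_{b>t}e^{\zeta a+\zeta^2(b-t)/2}d\pi=-\int_{b\le t}e^{\zeta a+\zeta^2(b-t)/2}d\pi.$$

The left side is $O(e^{C|\zeta|})$ when $\operatorname{Re}\zeta^2\le0$, and the right side is $O(e^{C|\zeta|})$ when $\operatorname{Re}\zeta^2\ge0$. The transform is bounded on the imaginary axis, so $U(\cdot,t)$ has compact support by the Paley–Wiener theorem.

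By analyticity, $U$ vanishes to the left and to the right of both graphs. By continuity, it vanishes on them. It also vanishes for large $t$. The maximum principle, with $-t$ as time, gives $U=0$ between the graphs. Hence $\pi=0$ on $\{b>t_0\}$. ∎

*Proof of Theorem 1.* The measure $\nu_+$ has a bounded density $m(\lambda)$, so $K_+$ has no isolated points. Let $E$ be the countable set of points of $K_+$ that are isolated in $K_+$ on one side. Let $Z$ consist of the parameters of

- the endpoints of $K_1$ and the isolated points of $K_1\cap K_2$;
- the points that are not Lebesgue points of $m$;
- the points $z$ at which $m>0$ but $\nu_-(B(z,\varepsilon))$ is not $o(\varepsilon)$.

The last set is null because $\nu_+\perp\nu_-$. Call $\theta$ *good* if it satisfies Lemma 1.1.

For a top $z^*$ of $K_+$, with values $a^*$ and $b^*$, put

$$F_\pm(r)=\int\exp\{r(a-a^*)+r^2(b-b^*)/2\}\,d\nu_\pm.$$

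By (A.1), $F_+=F_-$. Suppose that a top $z'$ of $K_-$ is not a limit of other points of $K_1\cap K_2$. Then $\nu_-=\nu_2$ near $z'$. Integrating over a parameter interval of length $r^{-2}$, or of length $|r|^{-1}$, gives for large $|r|$

$$F_-(r)\ge c\,r^{-2}e^{r(a'-a^*)},\qquad F_-(r)\ge c\,|r|^{-1}e^{r(a'-a^*)}\ \text{ if $z'$ is critical on }K_2.\tag{A.3}$$

*Case A: for some good $\theta$, a top of $K_+$ is critical.* By (a) and (c) it is the only top of $K_+$. By (b) it is a nondegenerate local maximum of $b$ on $K_1$, since it is not isolated in $K_+$. Its position is a $C^1$ function of $\theta$ with nonzero gradient. We can therefore change $\theta$ slightly, keeping it good, so that the local maximum $z^*$ falls where $m>0$. It is still the only top of $K_+$, and $F_+(r)$ is of exact order $|r|^{-1}$ as $r\to\pm\infty$.

Let $z'\ne z^*$ be a top of $K_-$. By (a) and (c), $S'=S^*$ and $a'\ne a^*$. Then $z'\notin K_1$, and (A.3) gives a contradiction for one sign of $r$. Hence $z^*$ is the only top of $K_-$.

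By the choice of $Z$, $z^*$ is a limit of other points of $K_1\cap K_2$. Along these points $b^*-b$ is of exact order $|z-z^*|^2$. Taylor's formula then shows that $z^*$ is a nondegenerate maximum on $K_2$ as well. Since $\nu_-(B(z^*,\varepsilon))=o(\varepsilon)$, we get $F_-(r)=o(|r|^{-1})$, a contradiction.

*Case B: for no good $\theta$ is a top of $K_+$ critical.* Fix a good $\theta$. A top $z^*$ of $K_+$ belongs to $E$, and it is unique by (a) and (d). Thus $F_+(r)=O(r^{-2})$.

Let $z'\ne z^*$ be a top of $K_-$. By (a) and (d), $z'\notin K_1$, so (A.3) forces $a'=a^*$. Then $z'$ is tied to $z^*$, and so it is not an endpoint. It is an interior local maximum of $b$ on $K_2$, which contradicts the second bound in (A.3). Hence $z^*$ is the only top of $K_-$. It is not critical on $K_2$, for otherwise the two curves would have different tangents there and (A.3) would apply again.

It follows that, for some $t_0<b^*$ and all directions $\theta'$ near $\theta$, the sets $K_\pm\cap\{b>t_0\}$ lie in two short arcs along which $b$ has nonzero derivative. By Lemma 1.2, the images of $\nu_+$ and $\nu_-$ in the $(a,b)$ plane agree on $\{b>t_0\}$.

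Let $z_\pm(w)$ be the point at which the $\nu_\pm$-mass, accumulated along its arc in the direction of decreasing $b$, reaches $w$. These points do not depend on $\theta'$. For almost every small $w$, they have the same $a$ and the same $b$ for all $\theta'$ in a countable dense subset of a neighborhood of $\theta$. Hence $z_+(w)=z_-(w)$ for almost every small $w$, contradicting $\nu_+\perp\nu_-$. ∎

### Surfaces With Unrestricted Covariances

Put $\varrho=2(k+1)(2k+1)$, so that $q(k)=2\varrho+1$. The covariances of model $i$ lie in an embedded $C^2$ manifold $\mathcal M_i$ of dimension at most $k$. The mean is a Lipschitz function of the covariance, which we write $f_i(S)$. Let $\mu_\pm$ be the marginals of $\nu_\pm$ in $S$, with supports $A_\pm$, and put $A=A_+\cup A_-$.

We use the fact that a quadratic form vanishing on a subspace of codimension $h$ has rank at most $2h$.

*Lemma 2.1.* There is a point $S^*\in A_+\cap A_-$ with the following property. For every symmetric $Q\ne0$ of rank at most $\varrho$, there are $\theta$ and $c>0$ such that $\theta^TQ\theta\ne0$ and

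$$\theta^T(S-S^*)\theta\le-c\|S-S^*\|^2\quad\text{for all }S\in A.\tag{A.4}$$

*Proof.* By the counting rule, almost every $\theta$ lies outside the kernels of all the differences and derivatives $M$ in Definition 4, for both models. By compactness we then have

$$|M\theta'|\ge c\|M\|\tag{A.5}$$

for all such $M$ and all $\theta'$ near $\theta$. Choose such a $\theta$ at which $H$ is twice differentiable. Let $S^*$ be the covariance at a top of $K_+$, and write $\Delta=S-S^*$.

For small $h$,

$$H(\theta+h)\le(\theta+h)^TS^*(\theta+h)+C|h|^2.\tag{A.6}$$

So $(\theta+h)^T\Delta(\theta+h)\le C|h|^2$ on $A$. Taking $h$ to be a small multiple of $\Delta\theta$ gives

$$\theta^T\Delta\theta\le-c|\Delta\theta|^2\quad\text{on }A.\tag{A.7}$$

With (A.5), this proves (A.4) on $A_+$.

Let $T_1$ be the tangent space of $\mathcal M_1$ at $S^*$. Let $\mathcal F$ be the set of $\theta'$ near $\theta$ such that $\theta'^TM\theta'=\theta^TM\theta$ for all $M\in T_1$. By (A.5), $\mathcal F$ is a manifold of codimension at most $k$.

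On $A_+$, $\Delta$ is within $C\|\Delta\|^2$ of $T_1$. Hence (A.4) holds on $A_+$ for every $\theta'\in\mathcal F$. This implies (A.6) at $\theta'$, because $-c\|\Delta\|^2+C|h|\,\|\Delta\|\le C|h|^2$. By (A.2), inequality (A.7) therefore holds on all of $A$ for every $\theta'\in\mathcal F$.

We claim that no $Q\ne0$ of rank at most $\varrho$ vanishes, as a quadratic form, throughout $\mathcal F$. Suppose that one does. By the first- and second-order Lagrange conditions, at each $\theta'\in\mathcal F$ there is an $M\in T_1$ such that $Q\theta'=M\theta'$ and $Q-M$ vanishes on the tangent space of $\mathcal F$. Then $\operatorname{rank}M\le\varrho+2k<q(k)$, so $M=0$ and $Q\theta'=0$. Thus a nonzero linear function $u^T\theta'$ vanishes on $\mathcal F$. The Lagrange conditions for this function give $u=M\theta$ for some $M\in T_1$ of rank at most $2k$. This forces $u=0$, which proves the claim.

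For each $\theta'\in\mathcal F$, a top of $K_-$ satisfies $\Delta\theta'=0$, by (A.7). As $S$ ranges over $A_-$, the kernels of those $\Delta$ with rank greater than $2k$ fill a set of dimension less than $p-k$. At most one $S\in A_-$ has $\operatorname{rank}\Delta\le2k$, since $q(k)>4k$. So there is exactly one, and the kernel of its $\Delta$ contains a dense subset of $\mathcal F$. By the claim, this $\Delta$ is 0.

Hence $S^*\in A_-$. Now (A.5) and (A.7) give (A.4) on all of $A$ for every $\theta'\in\mathcal F$. By the claim, $\theta'$ can be chosen with $\theta'^TQ\theta'\ne0$. ∎

We next construct the peaks. Given a center $(y_0,S_0)$ and a real matrix $B$ with columns indexed by $0,\ldots,m$, write

$$Y=B^T(y-y_0),\qquad B^T(S-S_0)B=\operatorname{diag}(t)+R,$$

where $t=(t_0,\ldots,t_m)$ and $R$ has zero diagonal. There are two versions of the construction. In the *two-sided* version put $\tilde t=t$. In the *one-sided* version put $\tilde t=(\min(t_0,0),t_1,\ldots,t_m)$. Let $e_0=(1,0,\ldots,0)$.

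*Lemma 2.2.* There are constants $\gamma_0,C_0>0$, depending only on $m$, and in each version test functions $u_\delta$, $\delta>0$, with the following property. Suppose that at a point $z$,

$$\|R\|\le\gamma|\tilde t|,\qquad|Y+\alpha e_0|\le\beta|\tilde t|,$$

where $\gamma\le\gamma_0$ and $\beta\sqrt\delta\le\gamma_0$.

(a) If $\alpha=0$, then $\big|u_\delta-e^{-|t|^2/2\delta^2}\big|\le C_0(\gamma+\beta\sqrt\delta)\,e^{-|\tilde t|^2/4\delta^2}$.

(b) If $\alpha>0$ and the version is one-sided, then $|u_\delta|\le C_0\alpha^{-1}\sqrt\delta\;e^{-|\tilde t|^2/4\delta^2}$.

*Proof.* Let $\tau=G/\delta$, with $G$ standard normal in $\mathbf R^{m+1}$. Put $\zeta_l=\pm\sqrt{2i\tau_l}$, with independent fair signs. In the one-sided version, take $\zeta_0$ to be the principal root instead. Using $\xi=B\zeta$ in (A.1) gives the test function

$$u_\delta=E\big[e^{i\tau^Tt}g(\tau)\big],$$

where $g(\tau)$ is the average over the signs of $\exp(\zeta^TY+\frac12\zeta^TR\zeta)$.

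The function $g$ is entire in each variable whose sign is averaged, and $|g|\le e^{C(1+|\tau|)}$. In the one-sided version it is holomorphic for $\operatorname{Im}\tau_0<0$ and continuous up to the real axis. In both versions we may shift the contour by $i\tilde t/\delta^2$. With $x=|\tilde t|/\delta$, this gives

$$u_\delta=e^{-x^2/2}\,E\big[e^{i\tau^T(t-\tilde t)}g(\tau+i\tilde t/\delta^2)\big].\tag{A.8}$$

Replacing $g$ by 1 in (A.8) gives $e^{-|t|^2/2\delta^2}$.

On the shifted contour, $|\zeta|^2\le C(|G|+x)/\delta$. Therefore

$$|\zeta^T(Y+\alpha e_0)|+\tfrac12|\zeta^TR\zeta|\le C_1(\gamma+\beta\sqrt\delta)W,\qquad W=x(1+x+|G|),$$

with $C_1$ depending only on $m$. Choose $\gamma_0$ so small that $Ee^{4C_1\gamma_0W}\le Ce^{x^2/2}$ for all $x\ge0$. If $\alpha=0$, convexity gives

$$|g-1|\le\frac{\gamma+\beta\sqrt\delta}{2\gamma_0}\,e^{2C_1\gamma_0W},$$

and (a) follows from the Cauchy–Schwarz inequality.

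In the one-sided version, $\operatorname{Re}\zeta_0\ge|\tau_0|^{1/2}$ on the shifted contour. Hence $|g|\le e^{-\alpha|\tau_0|^{1/2}}e^{2C_1\gamma_0W}$. Since $Ee^{-2\alpha|\tau_0|^{1/2}}\le C\delta/\alpha^2$, the same inequality gives (b). ∎

*Proof of Theorem 2.* Take $S^*$ from Lemma 2.1, and let $T_1,T_2$ be the tangent spaces of $\mathcal M_1,\mathcal M_2$ there. After exchanging the models if necessary, one of the following holds:

- *Case 1:* $S^*$ is a limit of points of $A_+\setminus\mathcal M_2$.
- *Case 2:* near $S^*$, the set $A$ is contained in $\mathcal M_1$.

We use two-sided peaks in Case 1 and one-sided peaks in Case 2.

*Step 1: the centers.* By the differentiation theorem, $\mu_+$-almost every $S$ satisfies

$$\liminf_{\varepsilon\to0}\frac{\mu_+(B(S,\varepsilon))}{\varepsilon^k}>0,\qquad\kappa(S):=\lim_{\varepsilon\to0}\frac{\mu_-(B(S,\varepsilon))}{\mu_+(B(S,\varepsilon))}<\infty.\tag{A.9}$$

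Put $d(S)=f_2(S)-f_1(S)$ for $S\in A_+\cap A_-$, and $d(S)=0$ on the rest of $A_+$. Since $\nu_+\perp\nu_-$, we have $\kappa=0$ at $\mu_+$-almost every point where $d=0$. Choose points $S_j\to S^*$ in $A_+$ with these properties, not necessarily distinct.

In Case 1, choose them outside $\mathcal M_2$. Along a subsequence, the unit vector from $S_j$ toward its nearest point in $\mathcal M_2$ converges to some $n\perp T_2$. Set $\hat d=0$.

In Case 2, set $n=0$. Along a subsequence, either every $d(S_j)$ is 0, and we set $\hat d=0$, or $d(S_j)/|d(S_j)|$ converges to a unit vector $\hat d$.

*Step 2: the matrix $B$.* In Case 1, the elements of $T_2+\mathbf Rn$ with rank at most $\varrho$ lie on a single line. Otherwise a combination of two of them would be a nonzero element of $T_2$ with rank at most $2\varrho$. If there is such an element $Q\ne0$, apply Lemma 2.1 to it. In Case 2 with $\hat d\ne0$, apply the lemma to $Q=\hat d\hat d^T$, and choose the sign of $\theta$ so that $\theta^T\hat d<0$. In the remaining situations, take any $\theta$ satisfying (A.4).

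Let $\mathcal L=T_1+T_2+\mathbf Rn$ and $\theta_0=\theta$. For $l=1,\ldots,k+1$ in turn, we choose $\theta_l$ orthogonal to $\hat d$ and to $\mathcal L\theta_0,\ldots,\mathcal L\theta_{l-1}$. These constraints define a subspace of codimension at most $(k+1)(2k+1)=\varrho/2$. No form of rank greater than $\varrho$ vanishes on it.

Before choosing $\theta_l$, consider the spaces

$$\{M\in T_1:\theta_i^TM\theta_i=0,\ 1\le i<l\},\qquad\{M\in T_2+\mathbf Rn:\theta_i^TM\theta_i=0,\ 0\le i<l\}.$$

Their nonzero elements have rank greater than $\varrho$. Two nonzero quadratic forms on a vector space are simultaneously nonzero somewhere. So we can choose $\theta_l$ to lower the dimension of each space that is not yet $\{0\}$. After $k+1$ steps both are $\{0\}$.

Put $B=(L\theta_0,\theta_1,\ldots,\theta_{k+1})$ with $L\ge1$, and regard $t$, $\tilde t$, and $R$ as functions of the covariance difference. By construction, $R=0$ on $\mathcal L$. Also, $\tilde t\ne0$ on the nonzero elements of $T_1$ and, in Case 1, on those of $T_2+\mathbf Rn$.

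For $S\in A$, the difference $S-S^*$ is within $C\|S-S^*\|^2$ of $\mathcal L$. For this difference, (A.4) gives

$$\|R\|\le CL\|S-S^*\|^2,\qquad t_0\le-cL^2\|S-S^*\|^2.$$

Fix $L$ so large that $\|R\|\le\frac12\gamma_0|\tilde t|$ for all these differences.

If $\hat d=0$, put $B_j=B$. Otherwise, obtain $B_j$ by projecting $\theta_1,\ldots,\theta_{k+1}$ orthogonally to $d(S_j)$. Then $B_j\to B$, and $B_j^Td(S_j)=-\alpha_je_0$. Here $\alpha_j=0$ if $\hat d=0$, and $\alpha_j>0$ for large $j$ otherwise.

*Step 3: moving the center.* Now compute $t$, $\tilde t$, and $R$ from $B_j$ and $\Delta=S-S_j$. We claim that, for all large $j$ and all $S\in A$,

$$c\|\Delta\|\le|\tilde t|\le|t|\le C\|\Delta\|,\qquad\|R\|\le\gamma_0|\tilde t|,\tag{A.10}$$

with constants independent of $j$.

It suffices to examine the limits of $\Delta/\|\Delta\|$ along sequences with $j\to\infty$ and $S$ convergent. If $S$ does not tend to $S^*$, the limit is a positive multiple of a difference treated in Step 2. If $S\to S^*$ within $\mathcal M_1$, the limit lies in $T_1$. The only other possibility is that $S\to S^*$ within $\mathca M_2$ in Case 1. Splitting $\Delta$ at the point of $\mathcal M_2$ nearest to $S_j$ then shows that the limit lies in $T_2+\mathbf Rn$. Every limit thus has $\tilde t\ne0$ and $\|R\|\le\frac12\gamma_0|\tilde t|$, which proves (A.10).

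In addition, the tangent space of $\mathcal M_1$ at $S_j$ tends to $T_1$. So there are numbers $\gamma_j\to0$ such that $\|R\|\le\gamma_j|\tilde t|$ on a neighborhood of $S_j$ in $A_+$.

Fix a large $j$, and center $u_\delta$ at $(f_1(S_j),S_j)$. By (A.10) and the Lipschitz property of the means, the hypothesis on $Y$ in Lemma 2.2 holds for some finite $\beta$. On $K_+$ it holds with $\alpha=0$, and on $K_-$ with $\alpha=\alpha_j$. (If $S_j\notin A_-$, this is because $\|\Delta\|$ is bounded below on $K_-$.)

*Step 4: the contradiction.* Put

$$J_\pm(\delta)=\int e^{-\|\Delta\|^2/\delta^2}d\mu_\pm.$$

By (A.9), $J_+(\delta)\ge c\delta^k$ for small $\delta$. Writing $J_\pm$ as an average of masses of balls shows that $\limsup_{\delta\to0}J_-/J_+\le\kappa(S_j)$.

By (A.10), there are $c_2<C_2$, independent of $j$, such that on $A$

$$e^{-|t|^2/2\delta^2}\ge e^{-\|\Delta\|^2/(c_2\delta)^2},\qquad e^{-|\tilde t|^2/4\delta^2}\le e^{-\|\Delta\|^2/(C_2\delta)^2}.$$

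Along some sequence $\delta\to0$ we have $J_+(C_2\delta)\le(C_2/c_2)^{k+1}J_+(c_2\delta)$. Otherwise, iteration would give $J_+(\delta)=O(\delta^{k+1})$.

Points outside a fixed neighborhood of $S_j$ contribute exponentially little to $\int u_\delta\,d\nu_+$. Lemma 2.2(a) therefore gives, along this sequence,

$$\operatorname{Re}\int u_\delta\,d\nu_+\ge J_+(c_2\delta)-(C_0\gamma_j+o(1))J_+(C_2\delta)\ge\tfrac12J_+(c_2\delta),$$

provided that $j$ was chosen large enough.

If $\alpha_j=0$, then $\kappa(S_j)=0$, and Lemma 2.2(a) gives $\int|u_\delta|\,d\nu_-=O(J_-(C_2\delta))$. If $\alpha_j>0$, then $\kappa(S_j)<\infty$, and Lemma 2.2(b) gives $\int|u_\delta|\,d\nu_-=o(J_-(C_2\delta))$. In both cases the integral is $o(J_+(c_2\delta))$. This contradicts $\int u_\delta\,d\nu=0$. ∎

### Surfaces With Diagonal Covariances

*Proof of Theorem 3.* Write $z=(y,s)$. We show that $\nu$ vanishes near $\nu_1$-almost every point. This gives $\nu_2\ge\nu_1$, and equality follows because both are probability measures.

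*Step 1: reduction to graphs.* Near almost every parameter $\lambda_0$ of the first model, some $k$ of the variances form a coordinate system. Call them $t\in\mathbf R^k$. By Sard's theorem, we may assume that $t_0=t(\lambda_0)$ is a regular value of $t$ for both models. By compactness, the part of $\nu$ lying over a small ball $V$ about $t_0$ is then carried by finitely many $C^2$ graphs

$$z_l(t)=(y_l(t),s_l(t)),$$

with signed integrable densities $m_l(t)$.

Two $C^1$ functions have the same derivative almost everywhere on the set where they agree. We may therefore assume that all graphs with $s_l(t_0)=s(\lambda_0)$ have the same Jacobian $ds_l$ at $t_0$. After shrinking $V$, these graphs satisfy the deletion condition throughout $V$, and their variances stay at a positive distance from those of the other graphs. It suffices to show that the measure $\nu'$ carried by these graphs is 0.

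*Step 2: peaks.* Fix a center $(y^0,s^0)$, and put $Y=y-y^0$ and $\Delta=s-s^0$. Let $\eta\in\mathbf R^p$ have no zero entries, and put

$$\sigma_j=\operatorname{sign}\eta_j,\qquad\omega_j=e^{i\pi\sigma_j/4},\qquad w_j=\pm|\eta_j|^{1/2},$$

with any choice of signs. In (A.1) take $\xi_j=\omega_j(rw_j+G_j)$, with independent standard normal $G_j$. The resulting test function is

$$u_r=\prod_{j=1}^p(1-i\sigma_j\Delta_j)^{-1/2}\exp\left\{\frac{\frac i2r^2\eta_j\Delta_j+r\omega_jw_jY_j+\frac i2\sigma_jY_j^2}{1-i\sigma_j\Delta_j}\right\}.$$

On bounded sets it satisfies

$$|u_r|\le C\exp\big(r\,w^TY/\sqrt2-c\,r^2|\Delta|^2\big).\tag{A.11}$$

Suppose that the center is $z_l(t')$, that $\eta^Tds_l(t')=0$, and that $t'$ is a Lebesgue point of $m_l$. As $r\to\infty$, $u_r(z_l(t'+v/r))$ converges to the exponential of a quadratic polynomial in $v$. The quadratic part has real part $-\frac12\sum_j|\eta_j|(ds_l\,v)_j^2$, which is negative definite. The integral $I$ of this complex Gaussian is nonzero. Using (A.11) for domination, we get

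$$r^k\int u_r(z_l(t))\,m_l(t)\,dt\longrightarrow I\,m_l(t').\tag{A.12}$$

*Step 3: separating means.* The vectors $\eta$ with $\eta^Tds=0$ form a linear space. Under either deletion condition, almost every member of it has no zero entry.

Under (a), no two of the coordinates $\eta_j$ are proportional on this space. The functions $|\eta_j|^{1/2}$ are then linearly independent on every open subset. Indeed, along a generic line they have distinct branch points, and continuation around one of these changes the sign of just one function. So $\eta$ can be chosen to make $w^Ty$ one-to-one on any given finite set of means.

Under (b), for almost every $t$ at most two graphs share a variance vector. Two distinct means can be separated by choosing the signs of the $w_j$.

*Step 4: removing the graphs.* Let $V_n$ be the open set of $t\in V$ for which at least $n$ of the points $z_l(t)$ are distinct. It is empty for large $n$, and $V_1=V$. We assume that $\nu'=0$ over $V_{n+1}$, and prove the same over $V_n$.

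Take $t_1\in V_n\setminus V_{n+1}$ at which graphs with equal variances have equal $ds$ and Step 3 applies. Almost every point qualifies. At nearby points outside $V_{n+1}$, exactly the same graphs coincide as at $t_1$. Near $t_1$ we may therefore merge those graphs, adding their densities, and assume that the points $z_l(t_1)$ are distinct.

Consider a group of graphs with a common variance vector at $t_1$. By Step 3, choose $\eta$ and $w$ so that their values $w^Ty_l(t_1)$ are distinct. Treat the graphs in decreasing order of these values.

For graph $l$ and $t'$ near $t_1$, center $u_r$ at $z_l(t')$, and replace $\eta$ by its projection onto the space $\{\eta:\eta^Tds_l(t')=0\}$. This changes $w$ only slightly. The graphs already treated carry no mass near $t_1$. By (A.11), the later graphs of the group contribute exponentially little to $\int u_r\,d\nu$, as does every part of $\nu$ on which $\Delta$ is bounded away from 0. Thus (A.12) gives $m_l(t')=0$ for almost every $t'$ near $t_1$.

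It follows that $\nu'$ vanishes over a neighborhood of almost every point of $V_n\setminus V_{n+1}$. Since it has densities, it vanishes over $V_n$. This completes the induction. ∎
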